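# Optimal Eigenspace Restructuring: a Trade-off between Size and Data in Neural Architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The architecture of an infinitely wide network decides which interactions are cheap to learn. Xiao showed that the cost of an interaction is governed by the length of a shortest tree in the network's graph. We solve the corresponding design problem for the family of all copies of a fixed pattern, such as all rectangles in an image. For every polynomial budget of nodes, we determine the best achievable NNGP and NTK eigenvalue up to a constant factor, over all depths, wirings and activations. The answer is again the length of a shortest tree, now drawn in an explicit polytope. Under Xiao's assumption on the activations, it is also the optimal sample exponent. Two consequences follow. (1) The dimension lower bound for kernel methods becomes attainable at a size set by the treewidth of the pattern, and we obtain the exact price of every smaller size. (2) Symmetric wiring is suboptimal. On some tasks that are invariant under all permutations of rows and columns, a network built on artificial neighborhoods needs polynomially fewer samples than every symmetric network of the same size.

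## 1 Introduction

Choosing an architecture is the main way of putting prior knowledge into a neural network. At infinite width this choice can be studied exactly, because the network becomes a kernel determined by a directed acyclic graph (DAG) [2, 3]. Xiao's eigenspace restructuring theorem [1] reads the spectrum off the DAG. The exponent of an eigenvalue, called the *learning index*, is the sum of a *frequency index* and a *spatial index*. The latter is the length of a shortest tree joining the interacting inputs to the output.

Section 2 of [1] motivates this index by a min-max problem: minimize, over architectures, the largest learning complexity in a given family of functions. That paper then evaluates specific architectures, and, as far as we know, the minimization has not been taken up since. It needs a constraint, since otherwise one can give each interaction its own node. We therefore ask:

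*Among all architectures with a given number of nodes, which one learns a given family of interactions fastest?*

Counting dimensions cannot answer this, because the dimension of the family does not depend on the size of the network. We answer it for all families generated by a pattern. Our contributions are as follows.

1. We define the *optimal spatial index*, a minimum of finitely many linear programs. No architecture of the given size beats it, and an explicit multi-resolution architecture attains it (Theorem 1).
2. The same index gives the optimal training time and the optimal sample exponent (Theorem 2).
3. We also solve the problem within two restricted classes: *local* architectures, which contain those of [1], and *permutation-symmetric* architectures (Theorem 3).
4. We identify the size at which the dimension bound is reached. We show that both restricted classes can lose polynomial factors, already at linear size (Corollaries 1 and 2).

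Sec. 2 works through an example and Sec. 3 fixes notation. The results are stated in Sec. 4 and interpreted in Sec. 5. Related work and limitations are in Secs. 6 and 7. The appendices contain the proofs.

## 2 Motivation and a Toy Example

Let the input be a $q\times q$ array of patches $\xi_{ij}\in\mathbb R^p$. Suppose the target is a combination of products of four coordinates, one from each corner of a rectangle $(i,j),(i,j'),(i',j),(i',j')$. These functions span a space of dimension about $q^4p^4$.

Informally, a normalized neural kernel is a random walk that descends from the output and branches at the nonlinearities. The eigenvalue of a rectangle is about $p^{-4}$ times the probability that the walk ends on its four corners.

- An MLP picks four sites independently and succeeds with probability about $q^{-8}$.
- A CNN whose filters are rows picks two rows, and then two sites in each. This gives $q^{-6}$.
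- A network that mixes alternately along rows and columns, in the manner of [21], picks one corner and takes three steps. This gives $q^{-5}$. It has to guess the last column, because a node indexed by a site does not remember where the walk began.
- A network whose nodes are indexed by triples does remember, and reaches $q^{-4}$.

With $q^s$ nodes, $2<s<3$, a node can remember which of $q^{s-2}$ blocks contains the first column. This gives $q^{s-7}$. One might hope to improve on it by greater depth, expander wiring, or a code that stores several indices at once. Our results rule out all such improvements:

| Class of architectures | Optimal sample size, up to $q^{o(1)}$ |
|---|---|
| $O(1)$ nodes | $q^8p^4$ |
| Bounded depth and boundedly many parents per node | $q^6p^4$ |
| $O(q^s)$ nodes, $2\le s\le3$ | $q^{7-s}p^4$ |

## 3 Neural Computations on DAGs

Throughout, $q\to\infty$. The constants in $\lesssim$, $\gtrsim$ and $\sim$ may depend on the quantities declared fixed, including the constants in the hypotheses. They do not depend on $q$ or otherwise on the architecture. For vectors, $|x|$ is the sum of the coordinates, and $x_+$ and $x\wedge y$ are taken coordinatewise. Our indices are exponents of $q$. Dividing by $\log_q d$, where $d$ is the input dimension, gives the convention of [1].

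Let $\Omega$ be a finite set of *sites*. An input $\xi=(\xi_w)_{w\in\Omega}$ consists of independent patches, each uniform on the sphere of radius $\sqrt p$ in $\mathbb R^p$. As in [1], the patch dimension grows polynomially: $p\sim q^\alpha$ for a fixed $\alpha>0$. For two inputs put $t_w=\langle\xi_w,\eta_w\rangle/p$.

An *architecture* is a finite DAG whose input nodes are sites, with an output node $o$ that is an ancestor of all other nodes. Each non-input node $u$ carries a probability vector $(\pi_{uu'})$ on its children and a normalized activation. We use the activation only through its dual $\phi_u^*$. This is a non-constant power series with nonnegative coefficients, with $\phi_u^*(1)=1$ and $\dot\phi_u^*(1)<\infty$.

Starting from $K_w=t_w$ and $\Theta_w=0$, define
$$
\bar K_u=\sum_{u'}\pi_{uu'}K_{u'},\qquad K_u=\phi_u^*(\bar K_u),\qquad
\Theta_u=\dot\phi_u^*(\bar K_u)\sum_{u'}\pi_{uu'}(K_{u'}+\Theta_{u'}).
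$$
Uniform $\pi$ gives the recursions of [1], which cover convolutions without pooling. The **size** of an architecture is its number of non-input nodes.

Let $\mathcal K$ be either the NNGP kernel $K_o$ or the normalized NTK $\Theta_o/\Theta_o(\mathbf 1)$. In both cases
$$
\mathcal K(\mathbf t)=\sum_{\mathbf n\in\mathbb N^\Omega}a_{\mathbf n}\mathbf t^{\mathbf n},\qquad a_{\mathbf n}\ge0,\qquad\sum_{\mathbf n}a_{\mathbf n}=1 .
$$
For $S\subseteq\Omega$, let $\mathcal E_S$ be the span of the monomials $\prod_{w\in S}\xi_{w,j_w}$. The integral operator of $\mathcal K$ acts on $\mathcal E_S$ as a scalar $\lambda_S$ (Lemma 1).

### 3.1 Patterns and Three Examples

A *pattern* $H=(V,E)$ consists of a fixed finite set $V$ of index variables and a fixed family $E$ of $m\geq 1$ nonempty subsets covering $V$. Each $e\in E$ comes with an injective map $\iota_e:[q]^e\to\Omega$.

A *placement* is a vector $\mathbf i\in[q]^V$ with distinct coordinates. We require the $m$ sites $\iota_e(\mathbf i_e)$ of a placement to be distinct, and denote their set by $S(\mathbf i)$. Write
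$$
\lambda(\mathbf i)=\lambda_{S(\mathbf i)},\qquad \mathcal E_H=\sum_{\mathbf i}\mathcal E_{S(\mathbf i)} .
$$
The map $\mathbf i\mapsto S(\mathbf i)$ is at most $m!$-to-one, so $\dim\mathcal E_H\sim q^{|V|+m\alpha}$.

In an *array pattern*, $\Omega=[q]^D$ and each $\iota_e$ lists the $D$ variables of $e$ in some order. Our three examples are of this kind.

**Graphs.** Take $D=2$ and let $H$ be a simple graph with arbitrarily oriented edges. The input is a graph with edge features, and the sets $S(\mathbf i)$ are the copies of $H$.

**Images.** Take $H$ bipartite, oriented from rows to columns. The cycle $C_4$ gives rectangles, and $K_{a,b}$ gives $a\times b$ subarrays.

**CNN eigenspaces.** Let $V$ be the non-root vertices of a tree whose leaves all have depth $D$, and let $E$ be its root-to-leaf paths. The sets $S(\mathbf i)$ are interactions whose spanning tree has this shape in the CNN with filter size and stride $q$.

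## 4 Main Results

### 4.1 Assumptions

Following [1], an activation with $\phi^*(z)=\sum_jc_jz^j$ is *semi-admissible* if $c_j>0$ for all $j\ge1$. It is *admissible* if also $c_0=0$. The next assumption is a weak form of the one in [1]. It is used only for regression with a small ridge.

**Assumption-$\phi$.** The output activation is fixed and semi-admissible. Every other non-input node has $\phi_u^*(0)=0$.

We also consider two restrictions on the wiring.

- An architecture is **local** if its depth and the number of parents of each node are bounded by a fixed constant. This is part (d) of Assumption-$\mathcal G$ in [1].
- An architecture on $[q]^D$ is **symmetric** if every permutation of $[q]$, applied to all coordinates of the sites, extends to an automorphism of the DAG preserving $\pi$ and the activations.

### 4.2 Optimal Spatial and Learning Indices

**Definition 1.** A *profile tree* for $H$ is a finite rooted tree whose leaves are the members of $E$, with a *profile* $x_b\in[0,1]^V$ at each vertex $b$. The root has profile $0$ and the leaf $e$ has profile $\mathbf 1_e$. Writing $b^+$ for the parent of $b$, its *length* is
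$$
\sum_{b\ne\text{root}}\big|(x_b-x_{b^+})_+\big| .
$$
It is an *$s$-tree* if $|x_b|\le s$ at every vertex that is not a leaf.

One can read $x_{b,v}$ as the fraction of the digits of the index $i_v$ that a node remembers. Acquiring digits has a cost, forgetting them is free, and $s$ is the memory.

**Definition 2.** For $s\ge0$, the *optimal spatial index* $\mathscr S^*(H,s)$ is the minimum length of an $s$-tree. The *optimal learning index* is
$$
\mathscr L^*(H,s)=\mathscr S^*(H,s)+m\alpha .
$$

By the triangle inequality, non-root vertices with one child can be suppressed. Finitely many tree shapes remain, and each gives a linear program, so the minimum is attained. The term $m\alpha$ is the frequency index of [1].

### 4.3 Optimal Restructuring

**Theorem 1.** *Fix $H$ and $s\ge0$, and write $\mathscr L^*=\mathscr L^*(H,s)$. The following hold for both kernels.*

*(a) For every architecture of size $\lesssim q^s$ and every $\delta\in(0,1]$, all but a fraction $\delta$ of the placements satisfy*
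$$\lambda(\mathbf i)\lesssim\delta^{-m|V|}\,q^{-\mathscr L^*}.$$

*(b) Fix any admissible activation. There are architectures with this activation, uniform $\pi$, bounded depth, size $\lesssim q^s$ and $\lesssim q^s+|\Omega|$ edges, such that every placement satisfies*
$$\lambda(\mathbf i)\gtrsim q^{-\mathscr L^*}.$$

In particular, the maximum of $\min_{\mathbf i}\lambda(\mathbf i)$ over architectures is of order $q^{-\mathscr L^*}$. Part (a) places no restriction on the depth or the number of edges, and the activations may vary with the node and with $q$.

### 4.4 Generalization

Population gradient flow multiplies the residual in $\mathcal E_S$ by $e^{-\lambda_S T}$ in time $T$. Theorem 1 therefore identifies $q^{\mathscr L^*}$ as the optimal training time.

For finite data, let $X$ consist of $n=\lfloor q^r\rfloor$ independent inputs, with $r>0$ fixed. For a ridge $\rho\ge0$ set
$$
\hat f=\mathcal K(\cdot,X)\big(\mathcal K(X,X)+\rho\,\mathrm{Id}\big)^{-1}f(X),
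$$
using the pseudo-inverse if needed.

**Theorem 2.** *The following hold for both kernels.*

*(a) Let $r<\mathscr L^*$ and take any architectures of size $\lesssim q^s$. Suppose that Assumption-$\phi$ holds or that $\rho\gtrsim1$. Then there is a set containing all but an $o(1)$ fraction of the placements such that, for unit vectors $f$ in the span of their eigenspaces,*
$$\|\hat f-f\|_{L^2}\ge1-o_{\mathbb P}(1).$$

*(b) Let $r>\mathscr L^*$ and $\rho\lesssim 1$, where $\rho=0$ is allowed. For the architectures of Theorem 1(b) and every unit vector $f\in\mathcal E_H$,*
$$\mathbb E\|\hat f-f\|_{L^2}^2\lesssim q^{\mathscr L^*-r}.$$

In words, below the optimal index every such architecture fails on almost every copy of the pattern. Above it, one architecture learns all copies and all their linear combinations.

### 4.5 Local and Symmetric Wirings

Let $\mathscr S^{\rm loc}(H)$ be the minimum length of a profile tree in which each non-root vertex $b$ has as its profile the indicator of $\bigcap_{e\text{ below }b}e$. Let $\mathscr S^{\rm sym}(H,s)$ be the minimum length of an $s$-tree whose profiles lie in $\{0,1\}^V$.

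**Theorem 3.** *Theorems 1 and 2 hold within each of the following classes, with $\mathscr S^*$ replaced by the stated index.*

*(a) Local architectures, with no size constraint, and the index $\mathscr S^{\rm loc}(H)$.*

*(b) For array patterns, symmetric architectures of size $\lesssim q^s$, and the index $\mathscr S^{\rm sym}(H,s)$.*

Thus imposing symmetry turns the linear programs into integer programs.

### 4.6 Remarks

1. The bound in Theorem 1(a) counts only nodes, while the construction is sparse. Additional edges cannot improve the exponent.
2. One architecture can be optimal for any fixed finite list of patterns at once. It suffices to join their architectures under a common output node.
3. The proof of Theorem 1(a) samples a parse tree of the kernel and measures how much each of its vertices reveals about each index. These amounts of information form a profile tree.

## 5 Interpretation of the Main Results

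**MLPs and CNNs.** For $s=0$ all internal profiles vanish and $\mathscr S^*=\sum_e|e|$, which an MLP attains on array patterns. At the other extreme, $\mathscr S^*\ge|V|$ always holds, since each variable must be acquired at least once. This is the dimension bound.

For a CNN eigenspace, the pattern's own tree has length $|V|$ when each vertex is given the indicator of its path as its profile. So CNNs are optimal on their own eigenspaces, in agreement with the dimension counting lemma of [1].

**The size needed for the dimension bound.** Let $\operatorname{tw}(H)$ be the treewidth of $H$, where every $e\in E$ must lie in a bag.

**Corollary 1.** *Let $s\ge\max_e|e|$. Then*
$$\mathscr S^*(H,s)\ge|V|+(\operatorname{tw}(H)+1-s)_+ ,$$
*and $\mathscr S^*(H,s)=|V|$ if and only if $s\ge\operatorname{tw}(H)+1$. For rectangles, $\mathscr S^*(C_4,s)=7-s$ on $[2,3]$.*

**Symmetry breaking.** On a $q\times q$ array, linear size means $s=2$.

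**Corollary 2.** *Let $H$ be a connected simple graph with $m$ edges and vertex cover number $\operatorname{vc}(H)$. Then*
$$
\mathscr S^{\rm loc}(H)=m+\operatorname{vc}(H),\qquad \mathscr S^{\rm sym}(H,s)=m+1\quad(2\le s<3).
$$
*On the other hand,*
$$
\mathscr S^*(K_4,2)\le 7-\tfrac12,\qquad \mathscr S^*(K_{4,4k},2)\le(16k+1)-\tfrac{k-4}{7}.
$$

For $K_4$, the tree is easy to describe. Name the vertices $1,2,3,*$, with the first three read modulo 3.

- Below the root, put the profile equal to $\frac12$ on all four variables. This costs $2$.
- Give it three children. The $j$-th has value $1$ on $j$ and $\frac12$ on both $j+1$ and $*$. Each costs $\frac12$.
- Below the $j$-th child, put the leaves $\{j,j+1\}$ and $\{j,*\}$. Each costs $\frac12$.

The total is $6.5$. The best symmetric architecture has index $7$ and the best local one has index $9$.

The resulting network cuts $[q]$ into blocks of length about $\sqrt q$, although the task has no notion of nearby indices. With $O(q^2)$ nodes it saves a factor of about $\sqrt q$ in data over every symmetric architecture, even those with $q^{2.99}$ nodes. The subarrays $K_{4,4k}$ show the same effect for images, with an arbitrarily large polynomial gain. So a hierarchy of neighborhoods can help even when the target has no geometry.

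## 6 Additional Related Work

The spectra and learning curves of specific convolutional kernels have been refined since [1]; see [5–8]. Simon, Anand and DeWeese [9] design activations that realize a given dot-product kernel. These works do not optimize over wirings. Dimension arguments [10] apply to all kernels, but here they give only the exponent $|V|+m\alpha$. The branching interpretation of compositional kernels is developed in [4]. The effective ridge created by high-degree terms, used in Appendix B, is familiar from [11].

The closest results come from algebraic complexity. Komarath, Pandey and Rahul [13] prove that monotone circuits for the homomorphism polynomial of $H$ have optimal size $\Theta(q^{\operatorname{tw}(H)+1})$, and [14] treats bounded depth. The threshold in Corollary 1 is theirs, and parse-tree arguments go back to [12]. Those bounds concern exact computation and rely on the absence of unwanted monomials. Neural kernels contain many unwanted monomials. Our argument determines, at every size, how much weight can be placed on the wanted ones.

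Hardness of approximation by probabilistic circuits is studied in [16, 22]. We are not aware of an earlier exact trade-off curve for pattern families, or of the resulting gap between symmetric and general wirings.

Three further ideas are borrowed. Lemma 3 is in the spirit of Wyner's common information [17] and its use for nonnegative rank [18]. Giving each variable a fractional resolution resembles the "shares" method for parallel joins [19]. Assigning small supports to gates through [20] is standard for symmetric circuits; see [15].

## 7 Discussion and Conclusion

For pattern families, the min-max problem over architectures reduces to a shortest tree in a polytope. Local and symmetric architectures correspond to special trees, and both can be strictly worse than the optimum.

The results have four limitations.

- They concern infinite-width kernels without pooling, on independent spherical patches. Feature learning is not covered.
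- Without Assumption-$\phi$, the eigenvalue and training-time bounds still hold, but we have not proved the sample lower bound for a vanishing ridge.
- The two fractional trees in Corollary 2 give upper bounds, which we do not claim are exact.
- Families defined by arithmetic relations, such as arithmetic progressions of sites, are not patterns in our sense.

## A Proof of the Optimal Restructuring Theorem

### A.1 From Eigenvalues to Parse Trees

The $t_w$ are independent copies of a symmetric variable $t\in[-1,1]$ with $\mathbb Et^{2k}=\prod_{j=0}^{k-1}\frac{2j+1}{p+2j}$. For even $M$ and $|\mathbf n|\ge M$, Hölder's inequality gives
$$
\mathbb E|\mathbf t^{\mathbf n}|\le\mathbb E|t|^{|\mathbf n|}\le\mathbb Et^M\le(M/p)^{M/2}.\tag{1}
$$

**Lemma 1.** *Let $|S|=m$ and let $M$ be even. Put $\mu(S)=\sum a_{\mathbf n}$, summed over $\mathbf n\ge\mathbf 1_S$ with $|\mathbf n|\le M$. Then $\mathcal K$ acts on $\mathcal E_S$ as a scalar $\lambda_S$, and*
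$$p^{-m}a_{\mathbf 1_S}\le\lambda_S\le p^{-m}\mu(S)+(M/p)^{M/2}.$$

*Proof.* Rotation invariance gives $\mathbb E_\eta[t_w^k\,\eta_w]=\mathbb E[t^{k+1}]\,\xi_w$. Hence
$$\lambda_S=\sum_{\mathbf n}a_{\mathbf n}\,\mathbb E\,\mathbf t^{\mathbf n+\mathbf 1_S}.$$
Each expectation is nonnegative. It vanishes unless $\mathbf n\ge\mathbf 1_S$, and is then at most $(\mathbb Et^2)^m=p^{-m}$, with equality at $\mathbf n=\mathbf 1_S$. For $|\mathbf n|>M$ apply (1). ∎

A *shape* is an ordered full binary tree with at most $M$ leaves, with an extra root $\circ$ placed above its top vertex. A *labelling* $\sigma$ assigns a site to each leaf, an element of a set $G$ of *gates* to each binary vertex, and a fixed symbol to $\circ$.

**Lemma 2.** *For an architecture of size $N$, there is a set $G$ of $MN$ gates, with $M$ owned by each non-input node, such that*
$$
\sum_{1\le|\mathbf n|\le M}a_{\mathbf n}\mathbf t^{\mathbf n}=\sum_{\text{shapes }T}\ \sum_\sigma W(\sigma)\prod_{\text{leaves }b}t_{\sigma_b},
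\qquad W(\sigma)=\prod_{b\ne\circ}W_b(\sigma_{b^+},\sigma_b),\tag{2}
$$
*with all $W_b\ge0$. If $W(\sigma)>0$, the owner of a gate $\sigma_b$ is an ancestor of every site labelling a leaf below $b$. Automorphisms of the architecture permute the gates and preserve $W$.*

*Proof.* Work modulo monomials of degree greater than $M$, and let a tilde denote removal of the constant term. Put
$$\ell_u=\sum_{u'}\pi_{uu'}\tilde K_{u'},\qquad \ell'_u=\sum_{u'}\pi_{uu'}(\tilde K_{u'}+\tilde\Theta_{u'}).$$
Expand $\phi_u^*$ and $\dot\phi_u^*$ around $\bar K_u(\mathbf 0)\in[0,1)$. This gives nonnegative numbers $\beta_j,\gamma_j,\kappa$ with
$$
\tilde K_u=\sum_{j=1}^M\beta_j\ell_u^j,\qquad
\tilde\Theta_u=\gamma_0\ell'_u+\kappa\psi_u+\psi_u\ell'_u,\qquad
\psi_u=\sum_{j=1}^M\gamma_j\ell_u^j .
$$
The gates of $u$ are the $M$ products $\ell_u\cdot\ell_u^{j-1}$ for $2\le j\le M$, and $\psi_u\cdot\ell'_u$.

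By induction, each factor of a gate is a nonnegative linear combination of sites below $u$ and of earlier gates owned by $u$ or its descendants. The polynomial $\tilde{\mathcal K}$ is also a nonnegative combination of sites and gates. Expanding these combinations recursively gives (2), with $W_b$ the coefficient chosen at $b$. A tree with $k$ leaves contributes in degree exactly $k$, so the truncation is as stated. The construction involves no choices, and so it commutes with automorphisms. ∎

### A.2 A Crucial Lemma

All logarithms and entropies $\mathsf H$ below are in base $q$. Fix an order on $V$.

**Lemma 3.** *Fix a shape, and let $Q$ be the probability law on its labellings proportional to $W$. Let $(I,\Sigma)$ be any random pair, with law $P$, where $I\in[q]^V$ and $\Sigma$ is a labelling in the support of $Q$. Define $y_b\in[0,1]^V$ by*
$$y_{b,v}=1-\mathsf H(I_v\mid I_{<v},\Sigma_b).$$
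*Then*
$$
\mathbb E\log\frac{P(\Sigma\mid I)}{Q(\Sigma)}\ \ge\ \sum_{b\ne\circ}\big|(y_b-y_{b^+})_+\big| .
$$

*Proof.* Since $W$ is a product over the edges of a tree, $Q$ is Markov: $Q(\sigma)=\prod_{b\ne\circ}Q_b(\sigma_b\mid\sigma_{b^+})$. Gibbs' inequality gives
$$-\mathbb E\log Q(\Sigma)\ge\sum_{b\neq\circ}\mathsf H(\Sigma_b\mid\Sigma_{b^+}).$$
The chain rule, with parents listed before children, gives
$$\mathsf H(\Sigma\mid I)\le\sum_{b\neq\circ}\mathsf H(\Sigma_b\mid I,\Sigma_{b^+}).$$
Subtracting, the left side of the lemma is at least the sum over $b$ of the mutual information between $I$ and $\Sigma_b$ given $\Sigma_{b^+}$. That information equals
$$
\sum_{v}\Big[\mathsf H(I_v\mid I_{<v},\Sigma_{b^+})-\mathsf H(I_v\mid I_{<v},\Sigma_{b^+},\Sigma_b)\Big].
$$
Each bracket is nonnegative. Dropping $\Sigma_{b^+}$ from its second term shows that it is also at least $y_{b,v}-y_{b^+,v}$. ∎

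### A.3 Proof of Theorem 1(a)

Fix an even $M$ with $\alpha M/2\ge\mathscr L^*$. Suppose that $\lambda(\mathbf i)\ge\Lambda q^{-\mathscr L^*}$ for at least a fraction $\delta$ of the placements. We must show $\Lambda\lesssim\delta^{-m|V|}$, so we may assume that $\Lambda$ exceeds a large constant. Lemma 1 then gives $\mu(S(\mathbf i))\gtrsim\Lambda q^{-\mathscr S^*}$ for these placements.

**Step 1: fixing a type.** A *type* $\tau$ is a shape together with an injection of $E$ into its leaves. We call these leaves *marked* and identify them with $E$. Let $\mu_\tau(\mathbf i)$ be the total weight of the labellings with $\sigma_e=\iota_e(\mathbf i_e)$ for all $e$.

By (2), $\mu(S(\mathbf i))\le\sum_\tau\mu_\tau(\mathbf i)$, and there are boundedly many types. Hence there are a type $\tau$, a constant $c>0$ and a set $\mathcal A$ of placements with
$$
|\mathcal A|\ge c\,\delta q^{|V|},\qquad \mu_\tau(\mathbf i)\ge c\Lambda q^{-\mathscr S^*}\quad(\mathbf i\in\mathcal A).
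$$

**Step 2: applying Lemma 3.** Let $I$ be uniform on $\mathcal A$. Given $I=\mathbf i$, draw $\Sigma$ from the labellings counted by $\mu_\tau(\mathbf i)$, with probability proportional to $W$.

Setting $\mathbf t=\mathbf 1$ in (2) shows that the total weight $Z$ of the shape is at most $1$. Thus $P(\Sigma\mid I)/Q(\Sigma)=Z/\mu_\tau(I)\le1/\mu_\tau(I)$, and
$$
\sum_{b\ne\circ}\big|(y_b-y_{b^+})_+\big|\le\mathscr S^*-\log(c\Lambda).\tag{3}
$$

**Step 3: extracting an $s$-tree.** By the chain rule,
$$|y_b|=|V|-\mathsf H(I\mid\Sigma_b)\le|V|-\mathsf H(I)+\mathsf H(\Sigma_b).$$
There are $\lesssim q^s$ gates. So for $\varepsilon=\log(C/\delta)$, with $C$ a large constant, we have $|y_\circ|\le\varepsilon$, and $|y_b|\le s+\varepsilon$ at every binary vertex. At a marked leaf, $y_e\ge\mathbf 1_e$, because $\iota_e$ is injective.

Keep only the marked leaves and their ancestors. Put $x_e=\mathbf 1_e$ at the leaves and $x_b=(y_b-\varepsilon\mathbf 1)_+$ elsewhere. Then $x_\circ=0$. Also $|x_b|\le s$, because either $x_b=0$ or some coordinate has dropped by exactly $\varepsilon$. So this is an $s$-tree.

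The map $z\mapsto(z-\varepsilon)_+$ is nondecreasing and 1-Lipschitz, so no internal edge has become longer. Each of the $m$ leaf edges has grown by at most $|V|\varepsilon$. By (3) and the minimality of $\mathscr S^*$,
$$\mathscr S^*\le\mathscr S^*-\log(c\Lambda)+m|V|\varepsilon .$$
That is, $c\Lambda\le(C/\delta)^{m|V|}$. ∎

### A.4 Proof of Theorem 1(b)

For $z\in[0,1]$, cut $[q]$ into consecutive blocks of length $2^{\lceil(1-z)\log_2q\rceil}$, the last possibly shorter. For a profile $x$, an *$x$-cell* is a product over $v\in V$ of blocks at level $x_v$.

There are $\lesssim q^{|x|}$ $x$-cells. If $x\le x'$, each $x$-cell is a union of $\lesssim q^{|x'|-|x|}$ $x'$-cells. There is a single $0$-cell, and the $\mathbf 1_e$-cells correspond to the points of $[q]^e$.

Fix a shortest $s$-tree, and build the following DAG.

- For each vertex $b$ and each $x_b$-cell $R$, there is a node $(b,R)$. For a leaf $e$, this node is the site $\iota_e(R)$. For the root, it is the output.
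- For each non-root $b$ and each $(x_b\wedge x_{b^+})$-cell $R$, there is a *relay* $[b,R]$. Its children are the nodes $(b,R')$ with $R'\subseteq R$.
- For each child $b'$ of $b$, the node $(b,R)$ has as a child the unique relay $[b',R'']$ with $R''\supseteq R$.

This DAG has bounded depth and $\lesssim q^s$ non-input nodes. Each pair $(b,R)$ is incident to boundedly many edges, so there are $\lesssim q^s+|\Omega|$ edges. A relay $[b,R]$ has $\lesssim q^{|(x_b-x_{b^+})_+|}$ children.

Write $\succeq$ for coefficientwise domination. If $u_1,\dots,u_j$ are children of $u$, then
$$K_u\succeq c_j\deg(u)^{-j}K_{u_1}\cdots K_{u_j}.$$
Given a placement $\mathbf i$, apply this at the nodes whose cells contain $\mathbf i$. At a node $(b,R)$ use all its children. At a relay use the one child whose cell contains $\mathbf i$. Multiplying the bounds, the coefficient of $\prod_{w\in S(\mathbf i)}t_w$ in $K_o$ is $\gtrsim q^{-\mathscr S^*}$.

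For the NTK, $\Theta_o\succeq\dot\phi^*(\bar K_o)\bar K_o\succeq K_o$, and $\Theta_o(\mathbf 1)\lesssim1$ because the depth is bounded. Lemma 1 finishes the proof. ∎

## B Proof of Theorem 2

**Lemma 4.** *Under Assumption-$\phi$, there is a constant $c>0$ such that the Gram matrix $\mathbf K$ of at most $n+1$ independent inputs has smallest eigenvalue at least $c$, with probability $1-O(1/n)$.*

*Proof.* Fix an even $J$ with $\alpha J>6r$. Let $\mathcal K_{\ge J}$ be the part of $\mathcal K$ of degree at least $J$, and put $\gamma=\mathcal K_{\ge J}(\mathbf 1)$.

Since $\bar K_o(\mathbf 0)=0$, the series $\bar K_o^J$ contains only such degrees. Let $c_j$ be the coefficients of $\phi_o^*$. Then $\gamma\ge c_J$ for the NNGP kernel, and $\gamma\ge(J+1)c_{J+1}/\dot\phi_o^*(1)$ for the NTK. So $\gamma\gtrsim1$.

Every monomial $\mathbf t^{\mathbf n}$ is a positive semidefinite kernel, so $\mathbf K-\mathbf K_{\ge J}$ is positive semidefinite. The diagonal entries of $\mathbf K_{\ge J}$ equal $\gamma$. By (1), the absolute values of its other entries have expected sum $\lesssim\gamma n^2p^{-J/2}\lesssim\gamma/n$. Markov's inequality bounds this sum by $\gamma/2$ with the stated probability. ∎

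**Proof of (a).** Apply Theorem 1(a) with $\delta=1/\ln q$. On the span of the remaining eigenspaces, the operator $\mathcal K$ has norm $o(1/n)$. For a unit vector $f$ in this span,
$$
\langle\hat f,f\rangle=(\mathcal Kf)(X)^{\top}(\mathbf K+\rho\,\mathrm{Id})^{-1}f(X).
$$
By Cauchy–Schwarz,
$$\mathbb E\big[\|(\mathcal Kf)(X)\|\,\|f(X)\|\big]\le n\|\mathcal Kf\|_{L^2}=o(1).$$
The inverse has bounded norm with probability tending to one, by Lemma 4 or because $\rho\gtrsim1$. Therefore $\|\hat f-f\|_{L^2}\ge1-|\langle\hat f,f\rangle|=1-o_{\mathbb P}(1)$. ∎

**Proof of (b).** Let $\mathcal H$ be the RKHS of $\mathcal K$. Distinct spaces $\mathcal E_S$ are orthogonal, so Theorem 1(b) gives $\|f\|_{\mathcal H}^2\lesssim q^{\mathscr L^*}$.

Draw $n+1$ inputs $X$, and put $\mathbf G=\mathbf K+\rho\,\mathrm{Id}$ and $\beta=\mathbf G^{-1}f(X)$. Work first on the event of Lemma 4. By the Schur complement formula, the $j$-th leave-one-out residual is $\beta_j/(\mathbf G^{-1})_{jj}$. Moreover,
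$$
(\mathbf G^{-1})_{jj}\ge\frac1{1+\rho},\qquad c\|\beta\|^2\le f(X)^\top\mathbf G^{-1}f(X)\le\|f\|_{\mathcal H}^2 .
$$
So the squared residuals sum to $O(\|f\|_{\mathcal H}^2)$.

Off that event, each residual is at most $2\|f\|_{\mathcal H}$ in absolute value, because regression does not increase the $\mathcal H$-norm and $\mathcal K(\mathbf 1)=1$. This case has probability $O(1/n)$.

The expected sum of the squared residuals is thus $O(\|f\|^2_{\mathcal H})$. By exchangeability it equals $(n+1)\,\mathbb E\|\hat f-f\|_{L^2}^2$. ∎

## C Proof of Theorem 3

Appendix B uses the index only through Theorem 1, so it suffices to adapt Appendix A. In (3), $\mathscr S^*$ now stands for the index of the class.

### C.1 Local Architectures

Let $B_b=\bigcap_{e\text{ below }b}e$ for non-root $b$. The profiles $\mathbf 1_{B_b}$ increase from parent to child. Hence, in the construction of A.4, each non-input node has at most one parent and each site has at most $m$. The construction is therefore local.

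For the converse, each site of a local architecture has boundedly many ancestors. By Lemma 2, if the marked leaf $e$ lies below a binary vertex $b$, then $\Sigma_b$ takes boundedly many values given $I_e$. Consequently,
$$
\sum_{v\notin e}y_{b,v}\le|V\setminus e|-\mathsf H(I\mid I_e,\Sigma_b)\le|V|-\mathsf H(I)+\mathsf H(\Sigma_b\mid I_e)\le\varepsilon .
$$
So the profile $x_b$ of Step 3 is supported on $B_b$.

For each $v$, the non-root vertices with $v\in B_b$ form disjoint full subtrees. In each of them, the $v$-coordinate must rise from $0$ just above the top to $1$ at a leaf. This costs at least $1$, and the profiles $\mathbf 1_{B_b}$ pay exactly $1$. The extracted tree thus has length at least $\mathscr S^{\rm loc}(H)$, and Step 3 concludes as before. ∎

### C.2 Symmetric Architectures

For a profile $\mathbf 1_B$, the cells correspond to the tuples in $[q]^B$. So the construction of A.4 is symmetric when all profiles lie in $\{0,1\}^V$.

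For the converse we use the following consequence of [20, Theorem 5.2B].

> For fixed $k$ and all large $q$, every subgroup of $S_q$ of index less than $\binom q{k+1}$ preserves some set $\Delta$ with $|\Delta|\le k$ and contains all even permutations of $[q]\setminus\Delta$.

Let $\Gamma$ be the group of pairs consisting of a permutation of $[q]$ and an automorphism extending it. It maps onto $S_q$. Put $k=\lfloor s\rfloor$.

The stabilizer of a gate $g$ has index $\lesssim q^s$ in $\Gamma$, and so does its image in $S_q$. We obtain a set $\Delta_g$ as above. Its complement is the unique large orbit of that image, so $g\mapsto\Delta_g$ is $\Gamma$-equivariant.

Refine the types of Step 1 by recording, at each binary vertex, the set
$$B_b=\{v:i_v\in\Delta_{\sigma_b}\}.$$
Let $\mu_\tau(\mathbf i)$ count only the labellings that produce the recorded sets. Placements have distinct coordinates, so $|B_b|\le k$. There are still boundedly many types.

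By symmetry, $\mu_\tau(\mathbf i)$ is the same for all placements. We may therefore let $\mathcal A$ be the set of all placements, and then the law of $(I,\Sigma)$ is $\Gamma$-invariant. There are two cases.

- If $v\in B_b$, then $I_v$ takes at most $k$ values given $\Sigma_b$.
- If $v\notin B_b$, condition on $\Sigma_b=g$ and on $I_{<v}$. Then $I_v$ lies in the complement of $\Delta_g$ and of the earlier indices. Its law is invariant under the even permutations of that set, so it is uniform on at least $q-k-|V|$ values.

Hence $y_b=\mathbf 1_{B_b}+O(1/\ln q)$, and also $y_\circ=O(1/\ln q)$. Keep the marked leaves and their ancestors, and give the binary vertices the profiles $\mathbf 1_{B_b}$. By (3), this integral $s$-tree has length at most $\mathscr S^{\rm sym}-\log(c\Lambda)+O(1/\ln q)$. Its length is also at least $\mathscr S^{\rm sym}$. Therefore $\Lambda\lesssim1$. ∎

## D Computing the Indices

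Each component of a set $\{b:x_{b,v}>z\}$ has exactly one top vertex, which is not the root. Counting top vertices gives
$$
\text{length}=\sum_{v\in V}\int_0^1\#\big\{\text{components of }\{b:x_{b,v}>z\}\big\}\,dz .\tag{4}
$$
Every integrand is at least $1$.

### D.1 Proof of Corollary 1

Suppose $s<\operatorname{tw}(H)+1$ and take any $s$-tree. Put $v$ in a bag $B_b$ whenever $b$ lies on the smallest subtree containing all leaves $e\ni v$. This is a tree decomposition, so some bag has $|B_b|\ge\operatorname{tw}(H)+1$. This $b$ is not a leaf, since $B_e=e$ and $|e|\le s$.

For each $v\in B_b$, the vertex $b$ separates two leaves containing $v$. So the integrand in (4) is at least $2$ for $x_{b,v}\le z<1$. The length is therefore at least $|V|+|B_b|-s$.

Now suppose $s\ge\operatorname{tw}(H)+1$. Take an optimal tree decomposition, with the indicators of its bags as profiles. Hang it from a root, attach each leaf $e$ to a bag containing it, and remove the vertices with no such leaf below them. Each variable has one component, so the length is $|V|$.

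For $C_4$ the treewidth is $2$, which gives $\mathscr S^*\ge7-s$. For the matching tree, place below the root a vertex with value $1$ on the first row and $s-2$ on the second. Give it two children, each adding one column with value $1$, and attach each edge below its column. The length is $(s-1)+2+2(3-s)=7-s$. ∎

### D.2 Proof of Corollary 2

**The local index.** Assign each edge to one of its endpoints in a minimum vertex cover, and group the leaves accordingly. This gives length $m+\operatorname{vc}(H)$.

Conversely, at each highest non-root vertex with $B_b\ne\emptyset$, choose one variable of $B_b$. These variables form a vertex cover, and each choice accounts for one unit of length. For every edge $e$ below such a vertex, the other endpoint is acquired at a vertex $b'$ with $B_{b'}=e$. Since $H$ is simple, $e$ is the only leaf at or below $b'$. This accounts for $m$ further units.

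**The symmetric index.** Take an integral $s$-tree with $s<3$. Split each $v$ into one copy for each component of $\{b:x_{b,v}=1\}$. Attach each edge $e$ to the copies whose components contain its leaf.

The resulting simple graph has $m$ edges and a tree decomposition with bags of size at most two. It is therefore a forest and has at least $m+1$ vertices. By (4), this number of vertices is the length.

Conversely, take a spanning tree of the line graph of $H$. Put the profile $\mathbf 1_e$ at its vertex $e$ and hang the leaf $e$ there. Joining one vertex to the root gives length $2+(m-1)$.

**The fractional trees.** The tree for $K_4$ was given in Sec. 5.

For $K_{4,4k}$, call the rows $A_1,\dots,A_4$, and divide the columns into $k$ groups of four. Within a group, call the columns $C_1,\dots,C_4$. We write profiles as (rows | columns of the group), in units of $1/7$, so the budget is $14$.

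Below the root place $u_0=(2,2,2,5\mid0,0,0,0)$, at cost $11$. This vertex is shared by all groups. For each group add the following.

| Vertex | Parent | Profile | Cost | Leaves attached (cost) |
|---|---|---|---|---|
| $u$ | $u_0$ | $(2,2,2,5\mid1,1,1,0)$ | 3 | |
| $u_1$ | $u$ | $(2,0,0,5\mid7,0,0,0)$ | 6 | $A_1C_1$ (5), $A_4C_1$ (2) |
| $u'$ | $u$ | $(2,2,2,0\mid1,1,1,5)$ | 5 | |
| $u'_1$ | $u'$ | $(7,0,0,0\mid0,1,1,5)$ | 5 | $A_1C_2$ (6), $A_1C_3$ (6), $A_1C_4$ (2) |

Add also $u_2,u_3,u'_2,u'_3$ with their leaves, obtained by shifting the subscripts $1,2,3$ cyclically in rows and columns together.

This covers every edge of the group except $A_4C_4$. Insert a vertex with profile $\mathbf 1_{A_4C_1}$ just above the leaf $A_4C_1$, and attach $A_4C_4$ to it at cost $7$.

Every profile has total at most $14$. Each group costs $3+3\cdot13+5+3\cdot19+7=111$. The length is therefore
$$
\frac{11+111k}{7}=(16k+1)-\frac{k-4}{7}.\qquad∎
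$$
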